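# Making the Gradient Small in Ill-Conditioned Stochastic Minimax Optimization: How Noise and Dimension Interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding a point with gradient norm at most $\epsilon$ for a smooth convex-concave function of $d$ variables, using stochastic gradients of variance $\sigma^2$. Known approaches either pay a polynomial in the condition number or multiply the statistical cost $\sigma^2\epsilon^{-2}$ by $d$. We introduce the Cut And Tilt (CAT) method. Combined with recursive anchoring, it needs $\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ oracle calls, and the condition number appears only in logarithms. This is near-optimal whenever $\epsilon\le\sigma/d$. We also prove that a term coupling dimension and noise is unavoidable: every randomized algorithm needs $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ calls, even for smooth convex minimization with additive Gaussian noise. This gives a negative answer to the question of Marsden, O'Carroll, Sidford and Zhang whether $\tilde O(\sigma^2\epsilon^{-2}+d)$ calls suffice in stochastic convex optimization.

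## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\qquad d=d_x+d_y,$$

where $f$ is $L$-smooth and has a stationary point within distance $D$ of the initial point. A stochastic first-order oracle (SFO) returns unbiased gradients with variance at most $\sigma^2$. The goal is a point with $\|\nabla f(x,y)\|\le\epsilon$.

For convex-concave $f$, the recursive anchored iteration (RAIN) of Chen and Luo (2024) uses $\tilde O(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ calls. The first term is needed already in dimension one (Foster et al., 2019). The second is the complexity of the noiseless problem in high dimension (Yoon and Ryu, 2021). So in high dimension, the statistical cost and the optimization cost add. Later work treats constraints (Alacaoglu, 2026), a fixed number of queries per iteration (Lee and Kim, 2026), and smaller logarithmic factors under samplewise assumptions (Yoon and Loizou, 2026). These dimension-free bounds remain polynomial in the condition number $LD/\epsilon$.

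When the condition number is much larger than $d$, noiseless problems are solved faster by cutting planes, with $\tilde O(d)$ calls. It is natural to ask whether the two costs still add. This has been open even for convex minimization. Making each cut accurate by mini-batching gives the product $\tilde O(d\sigma^2\epsilon^{-2}+d)$ (Sidford and Zhang, 2023; Marsden et al., 2025). Marsden et al. (2025) obtained the sum $\tilde O(\sigma^2\epsilon^{-2}+d)$ for isotropic light-tailed noise. Their Open Problem 1 asks whether it holds under bounded variance.

We prove three results.

1. **The optimal statistical term is attainable with logarithmic dependence on conditioning.** Our algorithm uses $\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ calls. For $\epsilon\le\sigma/d$, solving the problem therefore costs, up to logarithms, as much as estimating one gradient. The bound extends to nonsmooth convex minimization and to negatively comonotone problems.
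2. **The two costs do not add in general.** We prove a lower bound of $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ for smooth convex functions with $\log(LD/\epsilon)=O(\log^3d)$. At $\sigma/\epsilon=\sqrt d$, an additive bound would be $\tilde O(d)$ and mini-batching gives $\tilde O(d^2)$. The complexity lies between $\tilde\Omega(d^{9/8})$ and $\tilde O(d^{3/2})$.
3. **The mixed term is sharp for the class that CAT handles.** If the noise has variance at most $s^2$ in every direction, our mixed term becomes $ds/\epsilon$. For operators satisfying the Minty condition, we prove a matching lower bound when $s\le\sqrt{\sigma\epsilon}$.

For convex-concave functions, we do not determine the exact exponent of $\sigma/\epsilon$ in the mixed term. Table 1 compares the bounds.

**Table 1.** SFO complexity under bounded variance. The bounds from Theorem 6.1 hold in the parameter range stated there.

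| Goal | Algorithm | Complexity | Reference |
|---|---|---|---|
| Gradient norm $\epsilon$, smooth convex-concave | RAIN | $\tilde O(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ | Chen and Luo (2024) |
| | Anchored CAT | $\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ | Theorem 4.2 |
| | Lower bound | $\Omega(\sigma^2\epsilon^{-2})$ | Foster et al. (2019) |
| | Lower bound | $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ | Theorem 6.1 |
| Function error $\epsilon D$, $G$-Lipschitz convex | SGD | $O((\sigma^2+G^2)\epsilon^{-2})$ | Classical |
| | Mini-batch cutting plane | $\tilde O(d\sigma^2\epsilon^{-2}+d)$ | Marsden et al. (2025) |
| | CAT | $\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ | Corollary 5.1 |
| | Lower bound | $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ | Theorem 6.1 |

## 2 Notation and Preliminaries

We write $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. Vector norms are Euclidean unless marked otherwise. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We set $t_+=\max\{t,0\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of the problem parameters. Entropies use natural logarithms.

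**Assumption 2.1 (oracle).** A call at $z$ uses fresh randomness and returns a vector $g$ with

$$\mathbb Eg=F(z),\qquad \mathbb E\|g-F(z)\|^2\le\sigma^2,\qquad \mathbb E\langle g-F(z),v\rangle^2\le s^2\|v\|^2\quad\text{for all }v,$$

where $s\le\sigma$. Function values are not available.

The choice $s=\sigma$ is always valid, so this assumes nothing beyond bounded variance.

**Assumption 2.2 (smoothness and initialization).** The operator $F$ is $L$-Lipschitz and has a zero $z^*$ with $\|z_0-z^*\|\le D$.

**Assumption 2.3 (monotonicity).** For all $z,z'$, we have $\langle F(z)-F(z'),z-z'\rangle\ge0$.

The last assumption holds whenever $f$ is convex-concave.

We allow log-concave laws to be supported on an affine subspace, so that affine images of log-concave laws are log-concave. We use the following standard facts.

**Lemma 2.1 (log-concave laws).** There is an absolute constant $c_0\in(0,1]$ with the following properties.

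(a) Let $u$ have density proportional to $e^{-U}$ on a convex set, where $U$ is $\Lambda$-strongly convex. Then $\operatorname{Cov}(u)\preceq I/\Lambda$ and $\log\mathbb Ee^{\langle v,u-\mathbb Eu\rangle}\le\|v\|^2/(2\Lambda)$.

(b) Let $X$ be real and log-concave, with mean $0$ and variance $1$. Then $\log\mathbb Ee^{-X_+}\le-c_0$, and $\log\mathbb Ee^{tX}\le t^2/c_0$ for $|t|\le c_0$.

(c) Let $X$ be real and log-concave, with $\|X\|_2=(\mathbb EX^2)^{1/2}>0$. Then $\mathbb P(|X|\le t\|X\|_2)\le t/c_0$ for all $t>0$.

The covariance bound in (a) is due to Brascamp and Lieb (1976). Applying it to exponential tilts gives the second bound. Part (b) follows from Lovász and Vempala (2007, Section 5): the density of $X$ is at most $1$, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>t)\le e^{1-t}$. Part (c) is the degree-one case of Carbery and Wright (2001, Theorem 8).

## 3 The Cut And Tilt Method

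CAT works on a ball $\mathcal B$ of radius $R$ on which $\|F\|\le G$. It requires only the Minty condition: some $z^*\in\mathcal B$ satisfies

$$\Gamma(z):=\langle F(z),z-z^*\rangle\ge0\qquad\text{for all }z\in\mathcal B.\tag{1}$$

We describe it for the unit ball. For a ball with center $\bar z$ and radius $R$, apply it to $u\mapsto F(\bar z+Ru)$, which has the same $G,\sigma,s$.

The method maintains a log-concave distribution and queries its mean $z_t$. It measures the *width* of $F(z_t)$, meaning the standard deviation of $\langle F(z_t),u\rangle$ when $u$ follows this distribution.

- If the width exceeds a threshold of order $r$, an estimate of accuracy $r$ suffices for a useful cut. This costs about $s^2/r^2$ samples, and there are only $\tilde O(d)$ cuts.
- Otherwise, a single sample is used to tilt the distribution. About $dr^2/\epsilon^2$ tilts suffice.

Balancing the two costs gives $ds/\epsilon$. A Gaussian factor keeps the covariance below $I/d$, so the width of the noise is at most about $\sigma/\sqrt d$. Requiring $r$ to exceed this level gives the term $\sigma^2/\epsilon^2$.

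For $0<\epsilon\le G$, set

$$\ell=\log\Big(e+\frac{d(G+\sigma)}\epsilon\Big),\qquad\Lambda=d\ell,\qquad T=\Big\lceil\frac{16\sigma^2}{\epsilon^2}+\frac{\Lambda s}{\epsilon}+\Lambda\Big\rceil,\qquad r=\epsilon\sqrt{\frac T\Lambda},$$

$$\eta=\frac{c_0\Lambda}{6T\epsilon},\qquad b=1+\Big\lfloor\Big(\frac{8s}{c_0r}\Big)^2\Big\rfloor,\qquad J=\Big\lceil\frac{\Lambda G}\epsilon\Big\rceil.$$

Let $m$ be the smallest odd integer that is at least $8\log((T+J)G/\epsilon)$.

> **Algorithm 1: CAT$(F,\mathcal B,G,\epsilon)$**
>
> Set $U_1(u)=\frac\Lambda2\|u\|^2$. For $t=1,2,\dots$, until $T$ tilts or $J$ cuts have been made:
>
> 1. Let $z_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t\propto e^{-U_t}$ on $\mathcal B$. Write $\|v\|_t=(v^\top\Sigma_tv)^{1/2}$.
> 2. **Test.** Let $r_t$ be the median of $\|g\|_t$ over $m$ oracle samples $g$ at $z_t$.
> 3. **Tilt.** If $r_t\le2r$, draw one new sample $g_t$ at $z_t$ and set $U_{t+1}(u)=U_t(u)+\eta\langle g_t,u-z_t\rangle$.
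> 4. **Cut.** Otherwise, let $g_t$ be the average of $b$ new samples at $z_t$ and set $U_{t+1}(u)=U_t(u)+r^{-1}\langle g_t,u-z_t\rangle_+$.
>
> If $T$ tilts were made, return the point $z_t$ of a uniformly chosen tilt. Otherwise return the center of $\mathcal B$.

To pass from a small value of $\Gamma$ to a small gradient, we use recursive anchoring. For $0<\epsilon\le LD$, set

$$S=\lceil\log_2(3LD/\epsilon)\rceil,\qquad\epsilon'=\frac{\epsilon}{9S},\qquad R_i=2^{-i}D,\qquad\lambda_i=\frac{\epsilon'}{R_i},\qquad q=\lceil8\log(9SLD/\epsilon)\rceil.$$

The constant $C_1$ below comes from Theorem 4.1.

> **Algorithm 2: Anchored CAT$(F,z_0,L,D,\epsilon)$**
>
> For $i=0,\dots,S-1$:
>
> 1. Define $F_i(z)=F(z)+\sum_{j=0}^i\lambda_j(z-z_j)$. Let $\mathcal B_i$ be the ball with center $z_i$ and radius $R_i$.
> 2. Run CAT$(F_i,\mathcal B_i,3LD,\epsilon'/(288C_1))$ independently $q$ times. A run that would exceed eight times the expected-call bound of Theorem 4.1 is stopped and returns $z_i$.
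> 3. Let $z_{i+1}$ be an output that is within $R_i/3$ of more than half of the outputs. If there is none, set $z_{i+1}=z_i$.
>
> Return $z_S$.

**Remark 3.1.** As in the classical center-of-gravity method, the moments of $\pi_t$ are computed exactly and require no oracle calls. Our guarantees concern oracle complexity, not running time.

**Connection to Related Work.**

- Algorithm 2 follows the anchoring scheme of Chen and Luo (2024), which extends the recursive regularization of Allen-Zhu (2018). The new ingredient is the subproblem solver.
- Cuts alone give a soft version of the center-of-gravity method (Levin, 1965; Newman, 1965). Paes Leme et al. (2022) use log-concave densities in place of localization sets to tolerate corrupted feedback.
- Tilts alone give exponential weights with a Gaussian prior, which is closely related to gradient descent (van der Hoeven et al., 2018). CAT combines the two updates through the width test and analyzes both with one potential.

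## 4 Complexity Analysis for CAT

The basic guarantee requires neither continuity nor monotonicity.

**Theorem 4.1 (CAT).** Suppose $F$ is measurable, satisfies (1), and has $\|F\|\le G$ on $\mathcal B$. Under Assumption 2.1, for $0<\epsilon\le G$, Algorithm 1 returns $\hat z\in\mathcal B$ with

$$\mathbb E\,\Gamma(\hat z)\le C_1\epsilon R.$$

Its expected number of calls is at most $C_1\ell T=\tilde O(\sigma^2\epsilon^{-2}+ds\epsilon^{-1}+d)$. Here $C_1\ge1$ is an absolute constant.

For a $\lambda$-strongly monotone operator with zero $z^*$, we have $\Gamma(z)\ge\lambda\|z-z^*\|^2$. Each stage of Algorithm 2 can therefore halve the search radius while doubling the anchor weight. This gives the main upper bound.

**Theorem 4.2 (Anchored CAT).** Under Assumptions 2.1–2.3, for $0<\epsilon\le LD$, Algorithm 2 satisfies $\mathbb E\|F(z_S)\|\le\epsilon$. Its queries and its output lie within distance $2D$ of $z_0$. It always makes at most

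$$O\left(\Big(\frac{\sigma^2}{\epsilon^2}+\frac{ds}{\epsilon}+d\Big)\log^5\Big(e+\frac{d(LD+\sigma)}{\epsilon}\Big)\right)$$

SFO calls.

For $\epsilon\le\sigma/d$, this is $\tilde O(\sigma^2\epsilon^{-2})$, which matches the lower bound of Foster et al. (2019) up to logarithms. For $s=O(\sigma/\sqrt d)$, it is $\tilde O(\sigma^2\epsilon^{-2}+d)$ at every accuracy.

## 5 Extension to Nonsmooth and Nonconvex-Nonconcave Settings

If $F$ is a subgradient selection of a convex function $f$ with minimizer $z^*$, then $0\le f(z)-f(z^*)\le\Gamma(z)$. Theorem 4.1 immediately gives the following.

**Corollary 5.1 (convex minimization).** Let $f$ be convex and $G$-Lipschitz, with a minimizer within distance $D$ of $z_0$. Under Assumption 2.1, a point with $\mathbb Ef(\hat z)-\min f\le\epsilon D$ can be found with $\tilde O(\sigma^2\epsilon^{-2}+ds\epsilon^{-1}+d)$ calls in expectation.

With $s=\sigma\ge\epsilon$, this improves the bounded-variance rate of Marsden et al. (2025) by a factor of order $\min\{d,\sigma/\epsilon\}$, up to logarithms. With $s=O(\sigma/\sqrt d)$, it recovers their additive rate for sub-exponential noise using only second moments.

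The saddle-envelope estimator of Chen and Luo (2024) carries our bound to their nonconvex-nonconcave setting.

**Corollary 5.2 (negative comonotonicity).** Suppose the gradient operator $F$ satisfies Assumptions 2.1 and 2.2, and

$$\langle F(z)-F(z'),z-z'\rangle\ge-\frac1{2L}\|F(z)-F(z')\|^2\qquad\text{for all }z,z'.$$

Then a point with $\mathbb E\|F(\hat z)\|\le\epsilon$ can be found with $\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ calls in expectation.

## 6 The Lower Complexity Bounds

In this section, $C$ is a sufficiently large absolute constant, $c>0$ is a sufficiently small one, and $d\ge3$. Algorithms may be randomized and adaptive. They are subject to no span or memory restriction.

**Theorem 6.1 (smooth convex functions).** Let $K\ge2$ be an integer, and suppose

$$d\ge CK^4\log d,\qquad s\ge CK^2\epsilon\sqrt{\log d},\qquad\sigma\ge CK^4\epsilon\log d,\qquad LD/\epsilon\ge e^{C\log^3d}.$$

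Consider any algorithm making at most $c\,dK/\log^3d$ calls. There exist

- a convex, $L$-smooth, $8\epsilon d^3$-Lipschitz function $f$ on $\mathbb R^d$ with a minimizer within distance $D$ of $z_0$, and
- an oracle satisfying Assumption 2.1, whose noise is additive Gaussian with a fixed known covariance,

such that, with probability at least $0.9$, the output satisfies

$$\|\nabla f(\hat z)\|>2\epsilon\qquad\text{and}\qquad f(\hat z)-\min f>2\epsilon D.$$

The theorem applies to convex-concave problems by using the objective $f(x)$ or $-f(y)$ on the larger block. By Markov's inequality, it also bounds the expected number of calls of any algorithm with expected error at most $\epsilon$.

Taking $s=\sigma$ and $K=\lfloor(\sigma/(C\epsilon\log d))^{1/4}\rfloor$ gives the next statement.

**Corollary 6.1 (no additive bound).** Suppose $16C\log d\le\sigma/\epsilon\le d$ and $LD/\epsilon\ge e^{C\log^3d}$. Under bounded variance, $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ calls are necessary, both for gradient norm $\epsilon$ and for function error $\epsilon D$.

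At $\sigma/\epsilon=\sqrt d$, all logarithms of the parameters can be taken polylogarithmic in $d$, while the lower bound is $\tilde\Omega(d^{9/8})$. Hence Open Problem 1 of Marsden et al. (2025) has a negative answer.

For the larger class of Theorem 4.1, we obtain the full mixed term.

**Theorem 6.2 (Minty operators).** Let $K\ge2$ be an integer, and suppose

$$d\ge CK^2\log d,\qquad s\ge CK\epsilon\sqrt{\log d},\qquad\sigma\ge CK^2\epsilon\log d.$$

For every algorithm making at most $c\,dK/\log^2d$ calls in $\mathcal B$, there is an instance of Theorem 4.1 with $G=6\epsilon d^3$ on which $\Gamma(\hat z)>2\epsilon R$ with probability at least $0.9$.

Thus $\tilde\Omega(ds/\epsilon)$ calls are necessary for this class when $2C\epsilon\sqrt{\log d}\le s\le\sqrt{\sigma\epsilon}$ and $\sigma\le d\epsilon$.

**The construction.** Split the variable as $z=(u,w)$, where $u$ has few coordinates and carries most of the noise. A chain function of $u$, of the type used by Nemirovski (1994), is visible only where $w$ is close to a hidden linear image of $u$. We call this constraint the *lock*. Traversing the chain forces the algorithm to open the lock in $\tilde\Omega(K)$ independent directions. This requires $\tilde\Omega(dK)$ nats of information about the hidden map. Exact gradients would reveal whole rows of that map, but the noise conceals them.

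Masking a chain by a polyhedral constraint, and forcing robustly independent queries, are ideas from the memory lower bounds of Marsden et al. (2022). A tube around a hidden map also appears in zeroth-order lower bounds of Rajaraman and Han; see Loginov et al. (2026, Appendix M).

Smoothness creates a separate difficulty. Near a point where many pieces tie, the gradient of a softmax reveals many numbers at once. The next lemma gives a smooth maximum without this behavior.

**Lemma 6.1 (a smooth maximum with low-entropy gradients).** Let $N\ge2$ and $m\ge1$ be integers. There exist a finite ordered set $\mathcal P$ of probability vectors in $\mathbb R^N$, a function $h:\mathcal P\to\mathbb R$, and a differentiable convex function $\phi:\mathbb R^N\to\mathbb R$ with the following properties. Let $\bar p(a)$ be the first maximizer of $\langle p,a\rangle-h(p)$ over $\mathcal P$.

(a) The gradient $\nabla\phi(a)$ is a probability vector and is $N^{O(m^2)}$-Lipschitz in $a$. Moreover, $\max_la_l-\frac1{4N}\le\phi(a)\le\max_la_l$.

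(b) For every $a$, we have $\|\nabla\phi(a)-\bar p(a)\|_\infty\le2^{1-m}$.

(c) If $\bar p_j(a)>0$, then $a_j\ge\max_la_l-\frac1{4N}$.

(d) For every log-concave random vector $a$, the entropy of $\bar p(a)$ is at most $(2m+3)\log N$.

The posterior of the hidden map is always log-concave. Part (d) therefore controls the information in each query, however the query was chosen.

## 7 Conclusion

Under bounded variance, the optimal statistical term $\sigma^2/\epsilon^2$ can be achieved with only logarithmic dependence on the condition number. The price is a term that couples noise and dimension, and some such term is necessary even for smooth convex functions. Two questions remain: the exact exponent of this term for convex-concave problems, and whether the guarantee can be achieved with inexpensive iterations. By Theorem 6.2, a general improvement of $ds/\epsilon$ must use more than the Minty condition.

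## Appendix A. The Proofs in Section 4

### A.1 The Proof of Theorem 4.1

We may assume that $\mathcal B$ is the unit ball. Let $\mathrm{vol}$ be the uniform probability measure on it, and define

$$\Psi_t=U_t(z^*)+\log\int_{\mathcal B}e^{-U_t}\,d\mathrm{vol}.$$

Then $\Psi_1\le\Lambda/2$. If $U_{t+1}=U_t+\psi$, then

$$\Psi_{t+1}-\Psi_t=\psi(z^*)+\log\mathbb E_{u\sim\pi_t}e^{-\psi(u)}.\tag{2}$$

**The test.** Every $U_t$ is $\Lambda$-strongly convex. By Lemma 2.1(a), the error $\xi$ of one sample, or of an average of samples, satisfies

$$\mathbb E\|\xi\|_t^2\le\sigma^2/\Lambda\le r^2/16.$$

Hence $\|\xi\|_t\le r/2$ with probability at least $3/4$.

Call test $t$ *accurate* if $|r_t-\|F(z_t)\|_t|\le r/2$. By Hoeffding's inequality, each test is inaccurate with conditional probability at most $e^{-m/8}$. So all tests are accurate except with probability at most $(T+J)e^{-m/8}\le\epsilon/G$.

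In the next two steps we condition on the history through an accurate test. The error $\xi=g_t-F(z_t)$ then still has mean zero, because $g_t$ uses new samples.

**A tilt.** Here $\|F(z_t)\|_t\le3r$ and $6\eta r=c_0\sqrt{\Lambda/T}\le c_0$. We split $g_t=F(z_t)+\xi$ and use the Cauchy–Schwarz inequality. Applying Lemma 2.1(b) to the first part and Lemma 2.1(a) to the second gives

$$\log\mathbb E_{\pi_t}e^{-\eta\langle g_t,u-z_t\rangle}\le\frac{18\eta^2r^2}{c_0}+\frac{\eta^2\|\xi\|^2}{\Lambda}.$$

By (2),

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-\eta\Gamma(z_t)+\frac{19\eta^2r^2}{c_0}\le-\eta\Gamma(z_t)+\frac\Lambda T.\tag{3}$$

**A cut.** Here $\|F(z_t)\|_t\ge3r/2$, so $\|g_t\|_t\ge r$ with probability at least $3/4$. On that event, Lemma 2.1(b) bounds the logarithm in (2) by $-c_0$. Outside it, the logarithm is still nonpositive. Condition (1) gives

$$\mathbb E\,\frac{\langle g_t,z^*-z_t\rangle_+}{r}\le\frac{\mathbb E|\langle\xi,z^*-z_t\rangle|}{r}\le\frac{2s}{r\sqrt b}\le\frac{c_0}4.$$

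Therefore

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-c_0/2.\tag{4}$$

**A lower bound on the potential.** Let $\tau\le T+J$ be the number of updates made before the first inaccurate test, or the total number of updates if all tests are accurate. Let $H$ be the Lipschitz constant of $U_{\tau+1}$ on $\mathcal B$.

Put $\alpha=1/(1+H)$. The set $(1-\alpha)z^*+\alpha\mathcal B\subseteq\mathcal B$ has measure $\alpha^d$, and on it $U_{\tau+1}\le U_{\tau+1}(z^*)+2$. Thus $\Psi_{\tau+1}\ge-2-d\log(1+H)$. Moreover,

$$\mathbb EH\le\Lambda+(T\eta+J/r)(G+\sigma)=e^{O(\ell)}.$$

Jensen's inequality now gives $\mathbb E\Psi_{\tau+1}\ge-O(\Lambda)$.

**Conclusion.** The event $\{t\le\tau\}$ and the type of update $t$ are determined before $g_t$ is drawn. We may therefore sum (3) and (4) to obtain

$$\eta\,\mathbb E\sum_{\text{tilts }t\le\tau}\Gamma(z_t)+\frac{c_0}2\,\mathbb E\,\#\{\text{cuts }t\le\tau\}=O(\Lambda).\tag{5}$$

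Both terms are nonnegative. In particular, the probability that all tests are accurate and $J$ cuts occur is $O(\Lambda/J)=O(\epsilon/G)$. Since $\Gamma\le2G$ on $\mathcal B$,

$$\mathbb E\Gamma(\hat z)\le\frac{O(\Lambda)}{\eta T}+2G\cdot O(\epsilon/G)=O(\epsilon).$$

By (5), the expected total number of cuts is at most $O(\Lambda)+J\epsilon/G=O(\Lambda)$. We also have $m=O(\ell)$ and

$$\Lambda b=O\Big(\Lambda+\frac{\Lambda^2s^2}{\epsilon^2T}\Big)=O(T).$$

The expected number of calls is thus at most $T(m+1)+O(\Lambda)(m+b)=O(\ell T)$. ∎

### A.2 The Proof of Theorem 4.2

The operator $F_i$ is $\lambda_i$-strongly monotone and $(L+2\lambda_i)$-Lipschitz. Let $z_i^*$ be its zero, and put $F_{-1}=F$ and $z^*_{-1}=z^*$. We show by induction that, with high probability,

$$\|z_i-z_{i-1}^*\|\le R_i\qquad\text{for }i=0,\dots,S.\tag{6}$$

The case $i=0$ is Assumption 2.2. Suppose (6) holds for $i$. Since $F_{i-1}(z_i^*)=\lambda_i(z_i-z_i^*)$, monotonicity gives $\langle z_i-z_i^*,z_i^*-z_{i-1}^*\rangle\ge0$. Hence

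$$\|z_i-z_i^*\|\le\|z_i-z_{i-1}^*\|\le R_i.$$

So $z_i^*\in\mathcal B_i$, and on this ball $\|F_i\|\le2R_i(L+2\lambda_i)\le3LD$.

Theorem 4.1 and strong monotonicity give $\mathbb E\|\hat z-z_i^*\|^2\le R_i^2/288$ for an untruncated run. Apply Markov's inequality to the error and to the number of calls. Each truncated run then ends within $R_i/6$ of $z_i^*$ with probability at least $3/4$.

Except with probability $e^{-q/8}$, more than half of the runs do so. In that case step 3 finds a point, and every point it can select is within $R_i/3+R_i/6=R_{i+1}$ of $z_i^*$. Thus (6) holds for all $i$ except with probability at most $Se^{-q/8}\le\epsilon/(9LD)$.

In every run of the algorithm, $z_{i+1}\in\mathcal B_i$. Hence $\|z_S-z_j\|\le2R_j$ for all $j$, and all queries lie within $2D$ of $z_0$. When (6) holds,

$$\|F(z_S)\|\le\|F_{S-1}(z_S)\|+\sum_{j<S}\lambda_j\|z_S-z_j\|\le(L+\lambda_S)R_S+2S\epsilon'\le\frac{2\epsilon}3.$$

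Otherwise $\|F(z_S)\|\le3LD$. Therefore $\mathbb E\|F(z_S)\|\le\epsilon$.

Finally, let $\iota=\log(e+d(LD+\sigma)/\epsilon)$. There are $Sq=O(\iota^2)$ runs of CAT. Each has $\ell=O(\iota)$ and $T=O(\iota^2(\sigma^2\epsilon^{-2}+ds\epsilon^{-1}+d))$, and makes at most $8C_1\ell T$ calls. ∎

## Appendix B. The Proof of Corollary 5.2

We may assume $\epsilon\le LD$ and, by increasing $\sigma$, that $\sigma\ge\epsilon$. Let $z^+$ solve $F(z^+)+2L(z^+-z)=0$. Put

$$A(z)=F(z^+)=2L(z-z^+).$$

The identity $z=z^++F(z^+)/(2L)$ and the hypotheses show that $A$ is monotone and $2L$-Lipschitz, with $A(z^*)=0$. For $z$ within $2D$ of $z_0$, we have $\|A(z)\|\le6LD$ and $\|z-z^+\|\le3D$.

We apply Theorem 5.1 of Chen and Luo (2024) to the subproblem defining $z^+$, starting from $z$, with one repetition and both epoch parameters equal to $j$. It gives an estimator of $A(z)$ with

- squared bias at most $\beta^2=O(2^{-j}(\sigma^2+L^2D^2))$,
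- variance $O(j\sigma^2+2^{-j}L^2D^2)$, and
- $O(j)$ calls in expectation.

Take $j$ to be a large constant multiple of $\iota$, rounded up.

For the analysis, modify this estimator as follows. With probability $\delta=\beta^2/\sigma^2$, independently of everything else, subtract $1/\delta$ times its bias. The modified estimator is unbiased and has variance $O(j\sigma^2)$.

With the modified estimator, Theorem 4.2 gives $\mathbb E\|A(z_S)\|\le\epsilon$ using at most $Q=\tilde O(\sigma^2\epsilon^{-2}+d\sigma\epsilon^{-1}+d)$ evaluations. The modified and actual runs differ with probability at most $Q\delta$. This is at most $\epsilon/(LD)$ by the choice of $j$. Hence the actual run satisfies $\mathbb E\|A(z_S)\|\le7\epsilon$.

Epoch-SEG (Chen and Luo, 2024, Lemma 4.2) then finds $\hat z$ with $\mathbb E\|\hat z-z_S^+\|\le\epsilon/L$ in $\tilde O(\sigma^2/\epsilon^2)$ calls. Thus $\mathbb E\|F(\hat z)\|\le8\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

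## Appendix C. The Proofs in Section 6

### C.1 The Proof of Lemma 6.1

We use nested edgewise subdivisions of the simplex (Edelsbrunner and Grayson, 2000), with widely separated scales.

Let $\Delta$ be the probability simplex and $\mathcal P_i=\Delta\cap2^{-i}\mathbb Z^N$. For an interval $I\subseteq\{1,\dots,N\}$, write $p(I)=\sum_{l\in I}p_l$. Set $\omega=4^{-m-1}N^{-2}$ and $\nu=N^{-C_3m}$, where $C_3$ is a large absolute constant. For $0\le i\le m$, define

$$h_i(p)=\frac1{2^{m+1}N^2}\sum_I\sum_{b=0}^{2^i}\big|p(I)-b2^{-i}\big|\in[0,1],\qquad\Phi_i(p)=\langle p,a\rangle-\sum_{l=1}^i\nu^lh_l(p).$$

Let $\Phi_i^*=\max_\Delta\Phi_i$. We take $\mathcal P=\mathcal P_m$ in any fixed order, $h=\sum_{l=1}^m\nu^lh_l$, and

$$\phi(a)=\max_{p\in\Delta}\Big\{\Phi_m(p)-\frac{\omega\nu^m}2\|p\|^2\Big\}.$$

**Step 1: rounding.** Let $p\in\Delta$ have partial sums $0=P_0\le\dots\le P_N=1$. For $\vartheta$ uniform on $[0,1)$, let $p^\vartheta\in\mathcal P_i$ have partial sums $2^{-i}\lfloor2^iP_l+\vartheta\rfloor$. Then $\mathbb Ep^\vartheta=p$.

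For each interval $I$, the integer $2^ip^\vartheta(I)$ is at distance less than $1$ from $2^ip(I)$. It is therefore the floor or the ceiling of that number. Every summand of $h_l$ with $l\le i$ is affine between consecutive multiples of $2^{-i}$, so

$$\mathbb E\Phi_i(p^\vartheta)=\Phi_i(p).$$

In particular, $\Phi_i^*$ is attained on $\mathcal P_i$.

If $p\in\mathcal P_{i+1}$, then $p^\vartheta$ is constant on each half of $[0,1)$. Thus $p=(p'+p'')/2$ for some $p',p''\in\mathcal P_i$ with $\Phi_i(p)=(\Phi_i(p')+\Phi_i(p''))/2$.

Define the near-optimal sets

$$\mathcal N_i=\{p\in\mathcal P_i:\Phi_i(p)\ge\Phi_i^*-4\nu^{i+1}\}.$$

For $p\in\mathcal N_{i+1}$, we have $\Phi_i(p)\ge\Phi_i^*-\nu^{i+1}-4\nu^{i+2}\ge\Phi_i^*-2\nu^{i+1}$. Both $p'$ and $p''$ then belong to $\mathcal N_i$, so

$$\mathcal N_{i+1}\subseteq\tfrac12(\mathcal N_i+\mathcal N_i).\tag{7}$$

**Step 2: near-optimal points are close.** Let $i\ge1$. Suppose $p,p'\in\Delta$ satisfy $|p(I)-p'(I)|\ge2^{1-i}$ for some $I$. Some grid value $b2^{-i}$ lies within $2^{-i-1}$ of $(p(I)+p'(I))/2$. The corresponding absolute value has a midpoint convexity gap of at least $2^{-i-1}$. Therefore

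$$\Phi_i\Big(\frac{p+p'}2\Big)\ge\frac{\Phi_i(p)+\Phi_i(p')}2+\omega\nu^i.$$

It follows that

$$\Phi_i(p),\Phi_i(p')>\Phi_i^*-\omega\nu^i\quad\Longrightarrow\quad|p(I)-p'(I)|<2^{1-i}\ \text{ for all }I.\tag{8}$$

We claim that

$$\big|\{p\in\mathcal P_i:\Phi_i(p)>\Phi_i^*-\omega\nu^i\}\big|\le N.\tag{9}$$

For $i=0$, this holds because $|\mathcal P_0|=N$. For $i\ge1$, take two distinct points of this set. By (8), the integer sequence $2^i(P_l-P'_l)$ has oscillation at most $1$. It vanishes at $l=0$ and $l=N$, so its values lie in $\{0,1\}$ or in $\{0,-1\}$. Hence the integers $2^i\sum_lP_l$ attached to the points are distinct and differ by at most $N-1$. This proves (9).

**Step 3: parts (a)–(c).** The function $\phi$ is the conjugate of an $\omega\nu^m$-strongly convex function on $\Delta$. Its gradient is the maximizer in its definition, and is $(\omega\nu^m)^{-1}$-Lipschitz. Since $0\le h\le2\nu$, we have $\max_la_l-3\nu\le\phi(a)\le\max_la_l$. This gives (a).

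Both $\nabla\phi(a)$ and $\bar p(a)$ have $\Phi_m$-value at least $\Phi_m^*-\omega\nu^m/2$. Applying (8) to singletons gives (b).

Finally, $\langle\bar p(a),a\rangle\ge\max_la_l-2\nu$, and each positive entry of $\bar p(a)$ is at least $2^{-m}$. So $\bar p_j(a)>0$ implies $a_j\ge\max_la_l-2^{m+1}\nu$. This gives (c).

**Step 4: part (d).** Fix a log-concave law for $a$. We construct deterministic sets $\mathcal S_i\subseteq\mathcal P_i$ with $|\mathcal S_i|\le N^{2i+1}$, and events $\Omega_i$ on which $\mathcal N_i\subseteq\mathcal S_i$. Start with $\mathcal S_0=\mathcal P_0$ and the sure event $\Omega_0$.

For $p,p'\in\mathcal S_i$, the variable $X=\Phi_i(p)-\Phi_i(p')$ is affine in $a$, hence log-concave. Call the pair *tied* if $\|X\|_2\le\nu^{i+1/2}$. This depends only on the law of $a$. Markov's inequality and Lemma 2.1(c) give

$$\begin{aligned}\mathbb P(|X|\ge\omega\nu^i)&\le\sqrt\nu/\omega&&\text{for tied pairs},\\ \mathbb P(|X|\le4\nu^{i+1})&\le4\sqrt\nu/c_0&&\text{for all other pairs}.\end{aligned}$$

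Obtain $\Omega_{i+1}$ from $\Omega_i$ by removing all these events. Let $\mathcal C(p)$ be the set of members of $\mathcal S_i$ tied with $p$, and define

$$\mathcal S_{i+1}=\bigcup_{p\in\mathcal S_i:\ |\mathcal C(p)|\le N}\tfrac12\big(\mathcal C(p)+\mathcal C(p)\big).$$

Then $|\mathcal S_{i+1}|\le N^2|\mathcal S_i|$.

On $\Omega_{i+1}$, let $p\in\mathcal P_i$ maximize $\Phi_i$, so that $p\in\mathcal N_i\subseteq\mathcal S_i$. Every member of $\mathcal N_i$ is tied with $p$. Every member of $\mathcal C(p)$ has value greater than $\Phi_i^*-\omega\nu^i$, so $|\mathcal C(p)|\le N$ by (9). Now (7) gives $\mathcal N_{i+1}\subseteq\mathcal S_{i+1}$.

For $C_3$ large, a union bound yields

$$\mathbb P(\bar p(a)\notin\mathcal S_m)\le\frac{4mN^{4m}\sqrt\nu}{c_0\omega}\le2^{-m}.$$

Since $|\mathcal P_m|\le N^{2^m}$, the entropy of $\bar p(a)$ is at most

$$\log2+\log|\mathcal S_m|+2^{-m}\log|\mathcal P_m|\le(2m+3)\log N.\qquad∎$$

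### C.2 The Cost of Opening the Lock

Both lower bounds use the following setup. Fix an integer $K\ge2$, a number $\theta\in(0,1]$, and a large absolute constant $C_2$. Define

$$k=\lceil C_2K\theta^{-2}\log d\rceil,\qquad n=d-k,\qquad M=\frac{C_2\sqrt{\log d}}\theta,\qquad\gamma=\frac{\theta}{14\sqrt K}.$$

Assume $k\le d/2$. In particular, $d$ is large, $n\ge16K$, and $M\le d$.

Let $V=[v_1,\dots,v_K]$ be a uniformly random orthonormal frame in $\mathbb R^k$. Independently, let $E\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. For $z=(u,w)\in\mathbb R^k\times\mathbb R^n$, put

$$\zeta(z)=\sqrt n\,w-Eu.$$

The oracle noise is

$$\xi\sim\mathcal N\big(0,\operatorname{diag}(KM^2I_k,\ n^{-1}I_n)\big).\tag{10}$$

Its largest directional variance is $O(k)$, and its total variance is $O(k^2)$.

A *locked oracle* answers a query $z$ with a label $p=p(z,E,V)$ from a finite set, together with the vector

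$$\psi(z,p,V)-\big(ME^\top q(p),\,0\big)+\xi,\qquad\text{where }\|q(p)\|\le1.$$

Each label has a *level* in $\{0,\dots,K\}$. We require three properties.

- **(L1)** For fixed $z$ and $V$, each label is returned on a convex set of matrices $E$. Under any log-concave law of $E$, the label has entropy at most $H$.
- **(L2)** For each $j$, there is a rule that does not involve $v_j,\dots,v_K$ and that reproduces $p$ and $\psi$ whenever the level is below $j$.
- **(L3)** Let $j\ge2$. If the level is at least $j$, and $|\langle v_l,u\rangle|\le\gamma\|u\|$ for all $l\ge j$, then $\|u\|\le7$, $\|\zeta(z)\|_\infty\le3/M$, and $|\langle v_{j-1},u\rangle|\ge\theta$.

**Lemma C.1.** Suppose an algorithm makes $T\le c_1dK/((H+1)\log d)$ calls to a locked oracle, where $c_1>0$ is a small absolute constant. Then its output $(\hat u,\hat w)$ satisfies $|\langle v_K,\hat u\rangle|\le\gamma\|\hat u\|$ with probability at least $0.97$.

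*Proof.* Write the queries as $z_t=(u_t,w_t)$ and the output as $z_{T+1}$. Let $\tau_j$ be the first time a label of level at least $j$ is returned. If this never happens, set $\tau_j=T+1$. Then $\tau_1\le\dots\le\tau_K$.

**Step 1: unseen directions have small correlation.** Run the algorithm against the rule in (L2) for index $j$, using the same random seed and noise. Up to and including time $\tau_j$, its points coincide with those of the true run.

Condition on $E$, the seed, the noise, and $v_1,\dots,v_{j-1}$. The points of the modified run are then fixed. The vector $v_j$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. So for each such point,

$$\mathbb P\big(|\langle v_j,u\rangle|>\gamma\|u\|\big)\le2e^{-k\gamma^2/4}.$$

Since $T\le d^2$, a union bound shows that, with probability at least $0.99$,

$$|\langle v_j,u_t\rangle|\le\gamma\|u_t\|\qquad\text{for all }j\text{ and all }t\le\tau_j.\tag{11}$$

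Let $\mathcal E$ be the event that (11) holds and $\tau_K\le T$. It remains to prove $\mathbb P(\mathcal E)\le0.02$.

**Step 2: each call gives little information.** Put $B=EV$ and $E_\perp=E(I-VV^\top)$. Let $\mathcal Z$ consist of $V$, $E_\perp$ and the seed. Then $B\in\mathbb R^{n\times K}$ is standard Gaussian and independent of $\mathcal Z$.

Given $\mathcal Z$ and the past, the next label restricts $B$ to a convex set. Given this label too, the returned vector is equivalent to

$$B^\top q(p)+\mathcal N(0,KI_K)$$

together with independent noise. Every posterior of $B$ is therefore a standard Gaussian density multiplied by a log-concave function. By (L1), each label has conditional entropy at most $H$.

By Lemma 2.1(a), the posterior covariance of $B$ is at most the identity. The Gaussian channel bound then shows that each returned vector adds at most

$$\frac1{2K}\operatorname{tr}\operatorname{Cov}\big(B^\top q(p)\big)\le\frac12$$

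to the information about $B$. Writing $\mathcal T$ for the transcript, the chain rule gives

$$I(B;\mathcal Z,\mathcal T)\le T(H+1).\tag{12}$$

**Step 3: progress opens the lock in many directions.** On $\mathcal E$, define $\alpha^j=V^\top u_{\tau_{j+1}}$ for $1\le j<K$. Let $A=[\alpha^1,\dots,\alpha^{K-1}]$. By (11) and (L3),

$$\|\alpha^j\|\le7,\qquad|\alpha^j_j|\ge\theta,\qquad|\alpha^i_j|\le\frac{\theta}{2\sqrt K}\quad\text{for }i<j.$$

Set $Q_j=\frac{\theta^2}4I+\sum_{i<j}\alpha^i(\alpha^i)^\top$. Then $(Q_j)_{jj}\le\theta^2/2$. By the Cauchy–Schwarz inequality,

$$(\alpha^j)^\top Q_j^{-1}\alpha^j\ge\frac{(\alpha_j^j)^2}{(Q_j)_{jj}}\ge2.$$

The matrix determinant lemma gives $\det(I+4\theta^{-2}AA^\top)\ge3^{K-1}$.

Let $\varrho$ be the number of singular values of $A$ that exceed $\theta/2$. All singular values are at most $7\sqrt K$, and $K\theta^{-2}\le d$. Hence $3^{K-1}\le2^{K-1}(1+196d)^\varrho$. This gives

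$$\varrho\ge c_2K/\log d$$

for an absolute constant $c_2>0$ that does not depend on $C_2$.

**Step 4: these directions reveal much of $B$.** Let $Y$ have columns $\sqrt n\,w_{\tau_{j+1}}-E_\perp u_{\tau_{j+1}}$. By (L3), on $\mathcal E$ we have $Y=BA+Z$, where every entry of $Z$ is at most $3/M$ in absolute value.

Let $P\Sigma W^\top$ be the part of the singular value decomposition of $A$ with singular values above $\theta/2$. Define

$$\hat B=YW\Sigma^{-1}P^\top=BPP^\top+ZW\Sigma^{-1}P^\top.$$

We use the first formula whenever $\tau_K\le T$, and set $\hat B=0$ otherwise. Thus $\hat B$ is a function of $(\mathcal Z,\mathcal T)$.

Since $n\ge16K$, the smallest singular value of $B$ is at least $\sqrt n/2$, except with probability $e^{-n/32}\le0.01$ (Davidson and Szarek, 2001). When this bound and $\mathcal E$ both hold,

$$\|B\|_F^2-\|B-\hat B\|_F^2=\|BP\|_F^2-\|ZW\Sigma^{-1}\|_F^2\ge\frac{n\varrho}4-\frac{36nK}{M^2\theta^2}\ge2\Theta,$$

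where $\Theta=c_2nK/(16\log d)$ and $C_2$ is large enough. Therefore the event

$$\mathcal A=\Big\{\langle B,\hat B\rangle-\tfrac12\|\hat B\|_F^2\ge\Theta\Big\}$$

has probability at least $\mathbb P(\mathcal E)-0.01$.

Under the product of the marginal laws of $B$ and $\hat B$, the variable $\exp(\langle B,\hat B\rangle-\frac12\|\hat B\|_F^2)$ has mean $1$. Under that law, $\mathcal A$ has probability at most $e^{-\Theta}$. Data processing for relative entropy and (12) now give

$$\mathbb P(\mathcal A)\le\frac{T(H+1)+\log2}{\Theta}\le0.01$$

for $c_1$ small. Hence $\mathbb P(\mathcal E)\le0.02$. ∎

We also need the reference point

$$u^\circ=-K^{-1/2}\sum_jv_j,\qquad z^\circ=(u^\circ,Eu^\circ/\sqrt n),$$

which satisfies $\zeta(z^\circ)=0$. Call $(E,V)$ *regular* if $\|Eu^\circ\|\le2\sqrt n$ and $\|E\|\le d$. This has probability at least $0.99$. For a regular pair, $\|z^\circ\|\le\sqrt5$, and each function $M\zeta_i$ has gradient norm at most $d^3$.

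### C.3 The Proof of Theorem 6.1

Take $z_0=0$ and $\theta=1/(6K^{3/2})$. Then $k=O(K^4\log d)$, and $k\le d/2$ for $C$ large.

**The function.** Let $a(z)\in\mathbb R^N$, with $N=1+K+2n$, list the following convex functions:

$$\begin{aligned}a_0(z)&=\sqrt{1+\|z\|^2}-6,\\ a_j(z)&=3\sqrt K\langle v_j,u\rangle-j/K&&(1\le j\le K),\\ a_{i,\pm}(z)&=\pm M\zeta_i(z)-3&&(1\le i\le n).\end{aligned}$$

Take $\phi$ from Lemma 6.1 with $m=\lceil10\log_2d\rceil$, and put $f_0=\phi\circ a$. Since $\phi$ is convex and nondecreasing in each coordinate, $f_0$ is convex.

For regular $(E,V)$, the function $f_0$ is $d^3$-Lipschitz and $e^{O(\log^3d)}$-smooth. Also,

$$f_0(z^\circ)\le\max_la_l(z^\circ)=-3,\qquad f_0(z)\ge\|z\|-6.01.$$

Thus $f_0$ has a minimizer of norm at most $4$.

**Rounding the oracle.** The true oracle returns $\nabla f_0(z)+\xi$, with $\xi$ as in (10). The rounded oracle returns

$$\sum_l\bar p_l(a(z))\nabla a_l(z)+\xi.$$

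For regular $(E,V)$, Lemma 6.1(b) shows that their means differ by at most $2^{1-m}Nd^3$. The noise covariance is at least $I/n$. Over at most $d^2$ calls, the two runs can therefore be coupled to agree except with probability at most

$$d^2\sqrt n\,2^{1-m}Nd^3\le0.01.$$

**The rounded oracle is locked.** Reveal $p=\bar p(a(z))$ as the label, and set $q(p)_i=p_{i,+}-p_{i,-}$. The level of $p$ is the largest $j\in\{1,\dots,K\}$ with $p_j>0$, or $0$ if there is none.

For fixed $z$ and $V$, the vector $a(z)$ is affine in $E$. The set on which a given $p$ is the first maximizer is an intersection of open and closed halfspaces. Together with Lemma 6.1(d), this gives (L1) with $H=O(\log^2d)$.

For (L2), take the first maximizer among those $p\in\mathcal P$ with $p_j=\dots=p_K=0$.

For (L3), note that $3\sqrt K\gamma=1/(28K^{3/2})$. Under the hypotheses of (L3), Lemma 6.1(c) gives

$$\max_la_l(z)\le\frac{\|u\|}{28K^{3/2}}-\frac jK+\frac1{4K}.$$

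Since $a_0(z)\ge\|z\|-6$, this forces $\|z\|\le7$. Substituting back,

$$\max_la_l(z)\le-\frac{j-1/2}K\le0.$$

The functions $a_{i,\pm}$ then give $\|\zeta(z)\|_\infty\le3/M$. The function $a_{j-1}$ gives $\langle v_{j-1},u\rangle\le-\theta$. This proves (L3).

**The output is inaccurate.** Let $(E,V)$ be regular, and suppose $|\langle v_K,u\rangle|\le\gamma\|u\|$. Using $a_K$ when $\|z\|\le5$ and $a_0$ otherwise, we obtain

$$f_0(z)-f_0(z^\circ)\ge\begin{cases}1.9,&\|z\|\le5,\\ \|z\|-3.01,&\|z\|>5.\end{cases}$$

In both cases $f_0(z)-\min f_0>1$. By convexity,

$$\|\nabla f_0(z)\|\ge\frac{f_0(z)-f_0(z^\circ)}{\|z\|+\sqrt5}>\frac14.$$

Lemma C.1 applies to $T\le c\,dK/\log^3d$ calls. After accounting for the coupling and for regularity, with probability at least $0.95$ the pair is regular and the true output satisfies both inequalities. Hence some fixed regular pair gives both inequalities with probability at least $0.9$.

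**Scaling.** Set $f(z)=2\epsilon Df_0(4z/D)$, and multiply the noise by $8\epsilon$. The minimizer is within distance $D$ of the origin. The Lipschitz constant is at most $8\epsilon d^3$, and the smoothness constant is $(\epsilon/D)e^{O(\log^3d)}\le L$. The directional variance is $O(\epsilon^2K^4\log d)\le s^2$, and the total variance is $O(\epsilon^2K^8\log^2d)\le\sigma^2$. The two inequalities become those of the theorem. ∎

### C.4 The Proof of Theorem 6.2

By rescaling, let $\mathcal B$ be the ball of radius $3$ about the origin. Take $\theta=1/(2\sqrt K)$, so that $k=O(K^2\log d)$ and $k\le d/2$. Define $F_0(z)$ by the first case that applies.

1. If $M\|\zeta(z)\|_\infty>1$, return the gradient of the first largest function among the $\pm M\zeta_i$. The level is $0$.
2. If $\langle v_j,u\rangle>-\theta$ for some $j$, return $(2\sqrt Kv_j,0)$ for the smallest such $j$. The level is $j$.
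3. Otherwise, return $0$. The level is $K$.

In the first two cases, $\langle F_0(z),z-z^\circ\rangle>1$. So for regular $(E,V)$, condition (1) holds with $z^*=z^\circ$, and $\|F_0\|\le d^3$.

Add the noise (10), and let the label record the case and the selected function or index. Each label is determined by linear inequalities in $E$, and there are at most $2n+K+1$ labels. Thus (L1) holds with $H=O(\log d)$. Properties (L2) and (L3) follow directly from the definition, since queries lie in $\mathcal B$.

By Lemma C.1, after $c\,dK/\log^2d$ calls the output satisfies $|\langle v_K,\hat u\rangle|\le3\gamma<\theta$ with probability at least $0.97$. Such an output is not in the third case. Hence, for some regular pair, $\langle F_0(\hat z),\hat z-z^\circ\rangle>1$ with probability at least $0.9$.

Multiply $F_0$ and the noise by $6\epsilon$. Then $\Gamma(\hat z)>6\epsilon=2\epsilon R$. The directional variance is $O(\epsilon^2K^2\log d)\le s^2$, and the total variance is $O(\epsilon^2K^4\log^2d)\le\sigma^2$. ∎
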